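# A Two-Leaf Proof of Maximum Elastic Scheduling in Tree Networks with the Hose Model

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu, Wu, Zheng and Fang showed that linear-time message passing finds the maximum admissible load (MAL) of a binary-tree data center network under the hose model, and that a proportional split of any admissible total has maximum elasticity. Their proof orients the links to obtain a root and then runs two inductions on the rooted tree. We give a shorter proof, whose optimality part is a single induction step: compare any two leaves, and fold the lighter one into its neighbor. It covers every finite tree with nonnegative capacities. As in the original theorem, loads are divisible; with integer capacities, the MAL is also attained by an integer load. The result carries over to fat trees in which each uplink takes a fixed share of the traffic leaving its machine, rack or pod.

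**Keywords** data center network, elasticity, hose model, leaf folding, message passing

## 1 Introduction

A tenant of a data center network (DCN) places virtual machines (VMs) on physical machines (PMs). Under the hose model [2, 3], each VM may exchange one unit of traffic with the other VMs in any pattern. A link of a tree must therefore have bandwidth for the smaller of the loads on its two sides. Lu, Wu, Zheng and Fang [1] ask how much load fits in such a tree, and how to place a given load so that it has the most room to grow uniformly.

Their main result is that one distributed algorithm answers both questions [1, Theorems 2 and 3], at linear cost [1, Theorem 4]. The algorithm and the result are theirs. This paper supplies a simpler proof.

### 1.1 Motivational Example

The difficulty is that a link constrains only its lighter side, and which side is lighter depends on the placement. Take an example from [1]: two PMs of capacities 8 and 4 are joined to a switch by links of capacities 5 and 4. Capping each PM by its link suggests a MAL of $5+4=9$. Yet both PMs can be filled, for a total of 12, because only 4 units then cross either link.

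Capping is thus wrong for the first PM, but it is right for the second. The same happens in every tree: *of any two leaves, the one with the smaller load is the lighter side of its own link*. That leaf can be capped and merged into its neighbor. In the example, the switch becomes a leaf of load 4 and capacity 4. It is again the lighter of two leaves, and merging it leaves one node of capacity $8+\min\{4,5\}=12$.

### 1.2 Our Contributions

- We prove that the algorithm of [1] computes the MAL of any finite tree by repeating this merge. The proof uses no link orientation, tie-breaking rule, median or flow theorem, and it solves no auxiliary rooted optimization problem.
- We obtain maximum elasticity for divisible loads by scaling, with no second induction.
- We apply the tree theorem to fat trees with fixed-share routing, which includes equal splitting over shortest paths.

Section 2 gives the model, the algorithm and the proof. Section 3 treats fat trees, Section 4 compares the proof with earlier work, and Section 5 concludes.

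## 2 Maximum Elastic Scheduling for Tree DCN

### 2.1 Problem Formulation

Let $T$ be a finite tree. Each node $v$ has a capacity $N_v\ge 0$, and each link $uv$ has a capacity $L_{uv}\ge0$. All capacities are finite. The setting of [1] is the case in which $T$ is binary and $N_v=0$ at internal nodes. Allowing capacity at every node keeps the problem closed under merging. We write $u\sim v$ for adjacent nodes.

A *load* $x$ assigns a real number $x_v\ge0$ to each node. Put $x(A)=\sum_{v\in A}x_v$, and let $|x|$ be the total. The load is *admissible* if

$$
x_v\le N_v \quad\text{for every node } v,\qquad
\min\{x(A),x(B)\}\le L_{uv}\quad\text{for every link } uv, \tag{1}
$$

where $A$ and $B$ are the two components of $T$ with the link $uv$ removed. The *MAL* is the largest total of an admissible load.

The *growth factor* $g(x)$ of a nonzero admissible load is the largest $t$ for which $tx$ is admissible, and its *elasticity* is $g(x)-1$. Lu et al. also use the least unused fraction of any node or link capacity as an objective. This equals $1-1/g(x)$, so the two objectives have the same maximizers.

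### 2.2 The Message-Passing Solution

The algorithm of [1] has two phases.

**Aggregation.** Each node $u$ sends each neighbor $v$ the message $m(u,v)$, and each node $v$ computes a value $M(v)$:

$$
m(u,v)=\min\Big\{L_{uv},\ N_u+\sum_{w\sim u,\ w\ne v}m(w,u)\Big\},
\qquad
M(v)=N_v+\sum_{w\sim v}m(w,v). \tag{2}
$$

These equations determine the messages uniquely, since $m(u,v)$ depends only on messages from smaller branches. (In [1] the receiver takes the minimum with $L_{uv}$, which gives the same values $M$.)

**Distribution.** Given a node $r$ and a total $D$ with $0\le D\le M(r)$, root the tree at $r$ and put

$$
S_v=N_v+\sum_{u\text{ child of }v}m(u,v).
$$

Hand $D$ to $r$. A node $v$ that receives $y$ keeps $yN_v/S_v$ and hands $y\,m(u,v)/S_v$ to each child $u$. These amounts are zero if $S_v=0$. Call the resulting load $x^{r,D}$. The algorithm chooses $r$ to maximize $M(r)$.

### 2.3 Properties

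**Theorem 1.** *For every finite tree with nonnegative capacities,*

$$\mathrm{MAL}=\max_r M(r).$$

*More precisely:*

1. *every admissible load $x$ satisfies $|x|\le M(r)$ for some node $r$;*
2. *for every node $r$ and every $0\le D\le M(r)$, the load $x^{r,D}$ is admissible and has total $D$.*

*Proof.* For part 1, we use induction on the number of nodes. If $r$ is the only node, then $|x|\le N_r=M(r)$. Otherwise take two leaves $a,b$ with $x_a\le x_b$, and let $p$ be the neighbor of $a$. The side of the link $ap$ opposite $a$ contains $b$, so its load is at least $x_a$. Hence (1) gives

$$x_a\le\min\{L_{ap},N_a\}=m(a,p).$$

*Fold* $a$ into $p$: delete $a$, add $x_a$ to $x_p$, and add $m(a,p)$ to $N_p$. The new load has the same total. It is admissible by the last inequality and because $a$ and $p$ lie on the same side of every remaining link. The remaining messages and values $M$ are unchanged, because their equations (2) involve $a$ only through the sum $N_p+m(a,p)$. The induction hypothesis now gives $|x|\le M(r)$ for some remaining node $r$.

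For part 2, note that $S_r=M(r)\ge D$. A node $v$ that receives at most $S_v$ splits that whole amount. It keeps at most $N_v$ and hands each child $u$ at most $m(u,v)=\min\{L_{uv},S_u\}$. So the same holds at $u$, and the total placed below the link $uv$ is at most $L_{uv}$. Thus (1) holds and the total is $D$. ∎

The proof of part 2 works for any split that respects the bounds $N_v$ and $m(u,v)$. If the capacities are integers, so are these bounds, and every integer total up to the MAL is attained by an integer load.

**Theorem 2.** *Let $r$ maximize $M(r)$, and let $0<D\le\mathrm{MAL}$. Among all admissible real-valued loads of total $D$, the load $x^{r,D}$ has maximum elasticity, namely $\mathrm{MAL}/D-1$.*

*Proof.* If $|x|=D$ and $tx$ is admissible, then $t\le \mathrm{MAL}/D$. The distribution phase is linear in $D$, so $(\mathrm{MAL}/D)\,x^{r,D}=x^{r,\mathrm{MAL}}$. This load is admissible by Theorem 1. ∎

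For completeness, we also recover the cost bounds of [1].

**Theorem 3.** *On a tree with $s$ nodes and diameter $d$, aggregation takes at most $d+1$ steps and $2(s-1)$ messages, and the whole algorithm takes $O(s)$ arithmetic operations. On a complete binary tree with $n\ge2$ leaves, aggregation takes $2\log_2 n+1$ steps, $4(n-1)$ messages and $5(n-1)$ evaluations of (2), not counting the leaves' initial messages.*

*Proof.* Each link carries one message in each direction. A chain of dependent messages follows a path, so all messages arrive within $d$ steps. One more step gives the values $M$.

A node $u$ sends its first message after hearing from all neighbors but one. After hearing from all of them, it computes $M(u)$ and obtains its other messages as $m(u,v)=\min\{L_{uv},M(u)-m(v,u)\}$. Its work is therefore linear in its degree. Choosing $r$ and distributing $D$ take one more pass each.

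In the binary case, $s=2n-1$ and $d=2\log_2n$. Internal nodes send $3n-4$ messages and there are $2n-1$ values $M$, which makes $5(n-1)$ evaluations. ∎

## 3 Maximum Elastic Scheduling for Fat Tree DCN

### 3.1 Aggregation of Parallel Links

In a fat tree [9], PMs are grouped into racks, and racks into pods. Call each PM, rack or pod a *block*. Its *uplinks* are the links that join it to the next layer up, so every link is an uplink of exactly one block. Under the hose model, the largest possible traffic between a block $B$ and its complement is $\min\{x(B),|x|-x(B)\}$. A load on the PMs is admissible if it respects their capacities and no hose traffic pattern overloads a link.

We say that a routing has *fixed shares* if each uplink $\ell$ of each block $B$ carries a fixed fraction $\alpha_\ell$ of the traffic between $B$ and its complement, and nothing else. With $k$-port switches, equal splitting over shortest paths has this property. The shares are $1$, $2/k$ and $4/k^2$ for PMs, racks and pods, respectively.

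Let $T$ be the containment tree of the blocks, with one more node joining the pods. The PMs keep their capacities, and all other nodes have capacity zero. Give the link above $B$ the capacity

$$L_B=\min\{L_\ell/\alpha_\ell:\ \ell\text{ is an uplink of }B,\ \alpha_\ell>0\}.$$

### 3.2 Properties

**Theorem 4.** *For a fat tree with fixed-share routing, the algorithm of Subsection 2.2, run on $T$, computes the MAL. For each total $0<D\le\mathrm{MAL}$, it gives a real-valued load of maximum elasticity.*

*Proof.* An uplink $\ell$ of $B$ is never overloaded if and only if $\alpha_\ell\min\{x(B),|x|-x(B)\}\le L_\ell$. Together, these conditions for $B$ are exactly (1) for the link above $B$. So the fat tree and $T$ have the same admissible loads, and Theorems 1 and 2 apply. ∎

Theorem 4 is our formulation of the fat-tree extension in [1, Theorems 6 and 7], where the class of routing rules is not specified. We make no claim about other routing rules, or about Algorithm 2 of [1] evaluated at individual physical switches. Merging the parallel links matters. With $k=4$, unit PM and link capacities, and equal splitting, all 16 PMs can be filled. A sum of capacity-limited messages over the four links of one switch is at most 4.

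## 4 Related Work

The hose model is due to Fingerhut, Suri and Turner [3] and Duffield et al. [2]. Ballani et al. [8] used constraint (1) for VM placement in trees. Computing a quantity for all roots of a tree at once is a standard technique; see Rosenthal and Pino [10].

The closest work is [1]. Its proof directs every link toward the more heavily loaded side, breaks ties by node identifiers, and uses this orientation to reduce to a rooted problem (Theorem 1 there). One induction shows that $M(r)$ is optimal for the rooted problem, and a second shows that the proportional split is optimal.

Reduction to a root is also the usual method in hose-model network design. Gupta et al. [5] showed that an optimal tree solution can be routed through a single hub. Olver [6] generalized this by orienting the links and proving that there is a unique sink. Rost, Fuerst and Schmid [7] embed star-shaped virtual clusters by choosing a center and solving a flow problem.

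The shortest earlier route to part 1 of Theorem 1 that we know follows this pattern. It first proves that the load has a weighted median, that is, a node none of whose branches carries more than half of the total. It then proves by induction that each branch directed toward the median has load at most its message. Our proof has only one stage. The existence of a median is replaced by the existence of two leaves, and the induction is on the desired inequality itself.

Merging a light leaf's weight into its neighbor is not a new operation: it is the reduction in Goldman's algorithm for the median of a tree [4]. The node that survives our folds is indeed a median, although the proof never uses this. What we add is to fold the capacity along with the load. This preserves both admissibility and the equations (2), and these two facts are the entire optimality proof. We have not seen this argument used for the present theorem.

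## 5 Conclusions

The optimality of the algorithm of Lu, Wu, Zheng and Fang follows from one local step: the lighter of two leaves can be folded into its neighbor without changing the total load or any remaining message. This determines the MAL of every finite tree. Scaling then gives maximum elasticity for divisible loads, and merging parallel links extends both results to fat trees with fixed-share routing.
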